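\documentclass[11pt]{article}
\usepackage{times,fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hD}{\widehat D}
\newcommand{\hF}{\widehat{\F}}
\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{When Gradient Flow Converges to Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
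\maketitle

\begin{abstract}
We characterize the real analytic functions whose gradient flow almost surely avoids saddle points, with no assumption on the Hessian: saddle points attract a set of positive measure only if they attract an open subanalytic trapping region. For polynomials, we show that this criterion can be decided by an algorithm. The proof constructs coordinates in which the approach to a degenerate critical point looks like the approach to either a strict saddle or a nondegenerate manifold of minimizers.
\end{abstract}

\section{Introduction}

Descent methods started at random tend to end at local minimizers. Lee, Simchowitz, Jordan and Recht \cite{LSJR} explained this for functions whose saddle points are all \emph{strict}, meaning that the Hessian has a negative eigenvalue there. Many objectives are not of this kind. Already $(abc-1)^2$, the loss of the smallest three-layer network, has a saddle point with zero Hessian. A degenerate saddle may be harmless, or it may attract an open set, as the origin does for $x^3$. The last section of \cite{LSJR} asks how restrictive the strict saddle property is, and suggests that chaotic behavior may appear where it fails. This paper finds the exact replacement for that property in the case of analytic gradient flows. It also shows that their limits almost surely depend smoothly on the initial point.

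Let $f:\R^d\to\R$ be real analytic, and consider gradient descent in continuous time:
\begin{equation}\label{eq:flow}
\dot x=-\nabla f(x).
\end{equation}
The critical points of $f$ may be non-isolated and arbitrarily degenerate. Our result is the following.
\begin{quote}
Almost every bounded trajectory of \eqref{eq:flow} converges to a local minimizer if and only if every compact, forward invariant, subanalytic set with nonempty interior contains a local minimizer. For polynomials with rational coefficients, an algorithm decides whether this is the case.
\end{quote}
An invariant region without a minimizer is an evident obstruction, and the content of the first statement is that there is no other. More generally, the basin of any subanalytic set of critical points is open up to a null set (Theorem~\ref{thm:dichotomy}). In particular it is never a Cantor set of positive measure, or riddled in the sense of \cite{AYYK}. The limit is a $C^1$ function of the initial point near almost every point where it exists (Corollary~\ref{cor:smooth}). In each dimension and degree, the polynomials whose saddles are avoided form a semialgebraic set, and defining inequalities for it can be computed (Theorem~\ref{thm:decide}). All of these results concern the flow; we do not prove them for a positive step size.

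\subsection{Related work}

The theorem of \cite{LSJR} has been extended to non-isolated saddles \cite{PP} and to a line-search method \cite{MB}, and the escape is known to take exponential time in the worst case \cite{Du}. These results all need a negative Hessian eigenvalue. The closest work on degenerate saddles is by Achour, Hryniewicz and Westdickenberg \cite{AHW}. They pose the \emph{Avoidance Problem} of deciding whether the stable set of a given set of critical points of a gradient flow has measure zero. Using one blow-up, they obtain a sufficient condition on the leading homogeneous term of $f$. We give a necessary and sufficient condition for analytic functions, and a decision procedure for polynomials.

Bounded trajectories of analytic gradients converge \cite{Loj}, and so do their secants \cite{KMP}. Ding \cite{Ding} and Do, Jentzen and Kuckuck \cite{DJK} have recently proved the stronger non-oscillation conjecture, and our proofs depend on their theorem. It describes one trajectory at a time and gives no control over neighboring trajectories, which is what a question about measure requires. The cohomology of stable sets was determined in \cite{NS}, but it does not determine their measure, as the example in Section~\ref{sec:intuition} shows.

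For general polynomial vector fields, basic questions about an equilibrium have no finite answer. Lyapunov stability is not a semialgebraic condition on the coefficients \cite{Arnold}, and both it and asymptotic stability are undecidable \cite{Korda,SLL}. For analytic gradients, Lyapunov stability is the same as local minimality \cite{AK}. Our question is about the \emph{unstable} equilibria, and whether they can nevertheless be reached with positive probability.

Several ideas in the proof are borrowed. Cano, Moussu and Rolin \cite{CMR} used the valuation of a non-oscillating trajectory to simplify a vector field along it, in dimension three. The axioms we impose on this valuation are those of pre-$H$-fields \cite{ADH}. Step~2 of Section~\ref{sec:nf} is a version of the principle that the exponents of a series solving a differential equation do not accumulate \cite{GS,Mat}. Thin horns around formal invariant curves are a familiar tool (see \cite{LS}), and the regions we build are noncompact relatives of Conley's isolating blocks \cite{Conley}. The new ingredient is a normal form, valid in every dimension and for any number of time scales, that controls all the trajectories in such a region at once.

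\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and recalls facts about definable sets and valuations. Section~\ref{sec:intuition} illustrates the argument on planar examples. Section~\ref{sec:main} proves the main theorem and derives the criterion and the algorithm from it. Section~\ref{sec:conclusion} lists open problems.

\section{Preliminaries}\label{sec:prelim}

The function $f$ is real analytic and nonconstant, and $x(t)$ is the solution of \eqref{eq:flow} with $x(0)=x_0$. Let $W$ be the set of $x_0$ whose forward trajectory is bounded; if $f$ is coercive, then $W=\R^d$. For $x_0\in W$, the gradient inequality and length estimate of {\L}ojasiewicz \cite{Loj} show that $x(t)$ converges to a critical point $x_\infty$, and that for some $C,c>0$ and all large $t$,
\begin{equation}\label{eq:loj}
\norm{x(t)-x_\infty}\le C\norm{\nabla f(x(t))}^{c}.
\end{equation}

\begin{definition}
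\begin{enumerate}
\item A \emph{saddle point} is a critical point that is not a local minimizer.
\item The \emph{limit map} is $x_0\mapsto x_\infty$. The \emph{stable set} of $Z\subset\R^d$ is $W^s(Z)=\{x_0\in W: x_\infty\in Z\}$.
\item A \emph{trap} for $Z$ is a compact, forward invariant, subanalytic set with nonempty interior, in which every critical point of $f$ belongs to $Z$.
\end{enumerate}
\end{definition}

\paragraph{Definable sets.} We treat two settings together.
\begin{itemize}
\item In the \emph{polynomial setting}, $f$ is a polynomial over a real closed field $k$, and definable means semialgebraic over $k$. Except in the proof of Theorem~\ref{thm:decide}, we use only countable $k\subset\R$.
\item In the \emph{analytic setting}, we expand the real field by countably many restricted analytic functions. Definable means definable without parameters, and $k$ is the countable field of definable numbers. We choose the expansion so that $f$ is definable on each cube $[-n,n]^d$, along with any prescribed countable family of bounded subanalytic sets. Enlarging it countably many times, we may assume that every definable function is given piecewise by terms built from the chosen functions, field operations and roots \cite[Corollary 2.15]{DMM}.
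\end{itemize}
Both theories are o-minimal and polynomially bounded, with rational exponents. We use cell decomposition and calculus in their models \cite{vdD}. In particular, Taylor's formula holds, and a continuous definable function attains its extrema on a closed bounded definable set. A definable set is identified with its extension to any larger model.

We write $E\gen a$ for the definable closure of a field $E\supset k$ and a tuple $a$. It is again a model, and in the polynomial setting it is the real closure of $E(a)$. The tuple $a$ is \emph{independent} if no entry lies in the closure of $k$ and the others. Then every definable set containing $a$ contains an open definable neighborhood of $a$, and every definable function is $C^4$ on such a neighborhood. Thus the elements of $k\gen a$ are germs of functions at $a$, and have partial derivatives. Two independent tuples that generate the same field are related by a definable change of coordinates.

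\paragraph{Orders of magnitude.} Let $\F=k\gen x$, and let $\OO\supset k$ be a convex subring. It is a valuation ring, and the elements of its maximal ideal are called \emph{infinitesimal} or $o(1)$. We write $p\preceq q$ if $p/q\in\OO$, $p\prec q$ if $p/q$ is infinitesimal, and $p\asymp q$ if $p\preceq q\preceq p$. Two positive infinitesimals have the same \emph{level} if each exceeds a power of the other. Otherwise the smaller one has the higher level. We need two facts, both classical in the polynomial setting.
\begin{itemize}
\item[(F1)] A maximal definably closed subfield of $\OO$ containing $k$ maps isomorphically onto the residue field \cite{DL}. We say that it \emph{lifts} the residue field.
\item[(F2)] Let $E\subset\OO$ be a definably closed subfield. The $\Q$-dimension of the value group of $E\gen{a_1,\dots,a_n}$, plus the number of independent elements of its residue field over $E$, is at most $n$ \cite{vdD2}.
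\end{itemize}
By (F2), there are finitely many levels. For a positive tuple $y$ and a rational vector $\alpha$, put $y^\alpha=\prod_i y_i^{\alpha_i}$. A \emph{cusp} is a set
\[
\{(\tilde a,\tilde y):\ \tilde a\in U,\ \tilde y>0,\ \tilde y^\alpha<\psi(\tilde a)\text{ for all }\alpha\in\cA\},
\]
where $U$ is open and definable, $\psi>0$ is continuous and definable, and $\cA$ is a finite set of rational vectors.

\begin{lemma}\label{lem:cusp}
Let $a$ be independent with $E=k\gen a\subset\OO$, and let $y_1,\dots,y_n>0$ have $\Q$-linearly independent values. Then $(a,y)$ is independent. Every definable set containing $(a,y)$ contains a cusp with $a\in U$ and $y^\alpha\prec1$ for all $\alpha\in\cA$.
\end{lemma}

\begin{proof}
Let $\bar y=(y_1,\dots,y_{n-1})$. By (F2), every nonzero element of $E\gen{\bar y}$ has the form $c\bar y^\gamma(1+o(1))$ with $c\in E$. Thus $y_n\notin E\gen{\bar y}$, and independence follows by induction.

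A set definable over $E$ that contains $y$ contains a cell $g_1(\bar y)<y_n<g_2(\bar y)$ around $y$, with $0\le g_1<g_2\le\infty$. If $g_1=c\bar y^\gamma(1+o(1))$ with $c>0$, then $\bar y^\gamma\prec y_n$. The inequality $g_1<y_n$ follows from $\bar y^\gamma/y_n<1/(2c)$ together with $g_1<2c\bar y^\gamma$, which is a condition on $\bar y$ alone. The function $g_2$ is treated likewise. By induction the set contains $\{\tilde y>0:\tilde y^\alpha<\psi,\ \alpha\in\cA\}$, for a suitable $\cA$ and a positive $\psi\in E$. Apply this to the slice over $a$ of the given set. The resulting inclusion is a definable property of $a$, so it holds on a neighborhood $U$.
\end{proof}

\section{Intuition}\label{sec:intuition}

Consider the cubics $f(x,z)=\frac13x^3+axz^2$ with $a>0$. They differ only by a rescaling of $z$. Each has a saddle at the origin, and each has a positive definite Hessian along the incoming ray $\{x>0,\ z=0\}$. In the coordinate $w=z/x$ and the time $s=-\log x$, the flow on $\{x>0\}$ is
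\[
\frac{dx}{ds}=-x,\qquad \frac{dw}{ds}=\frac{1-2a+aw^2}{1+aw^2}\,w .
\]
If $a>\frac12$, the ray has become a sink, and a thin wedge $\{0\le x\le1,\ |z|\le\delta x\}$ is a trap. If $a<\frac12$, the ray has become the stable manifold of a hyperbolic saddle. In that case $|w|$ grows exponentially off the ray, so $\frac{d}{ds}\log|z|=-2a/(1+aw^2)$ is integrable and $z$ does not tend to zero. The stable set is a sector in the first case and a ray in the second. We had to change both coordinates and time to see the difference.

Our aim is to do this along an arbitrary trajectory. Three kinds of coordinates are needed. The first kind, $u$, converge to limits that vary with the initial point, like $z/x^2$ for $f=\frac12x^2+z^2$. The second kind, $y$, tend to zero and serve as scales. There may be several, of different levels: for $f=\frac13x^3+\frac12z^2$ we have $x\sim1/t$, while $z$ is of order $e^{-t}$. The remaining coordinates are determined by the others, up to a small error. For $f=\frac13x^3+\frac12(z-x^2)^2$, the slow trajectories follow a formal series $z=x^2+2x^3+\cdots$. Such a series need not converge, so we truncate it to a finite sum $h$ and use $\zeta=(z-h)/x^N$. The region $|\zeta|\le1$ is a thin horn. When $N$ is large, the linear part of the equation for $\zeta$ dominates, and each wall of the horn is crossed in one direction only. If all walls are crossed inward, we have a trap. Otherwise almost every point leaves.

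There is a danger of circularity. Estimates along one trajectory hold on some thin region around it, but a thinner region needs new estimates to be invariant. We avoid this by building the horn one level at a time, starting with the smallest scale. The variables of one level affect those of lower levels so weakly that no later choice can disturb the estimates already made. The symmetry of the Hessian survives each step and keeps the linear parts diagonalizable.

\section{Main Results}\label{sec:main}

The main theorem says that any subanalytic property of the tail of a typical trajectory is shared by all nearby trajectories, from a common time on.

\begin{theorem}\label{thm:main}
Let $f$ be real analytic and let $\mathcal S$ be a countable family of bounded subanalytic sets. For almost every $x_0\in W$ the following holds. If $S\in\mathcal S$ contains $x(t)$ for all large $t$, then so does some open, forward invariant, subanalytic set $\Omega\subset S$ on which the limit map is $C^1$. If $f$ is a polynomial and the members of $\mathcal S$ are semialgebraic, then $\Omega$ can be taken semialgebraic.
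\end{theorem}

\begin{remark}
The exceptional null set cannot be removed. For $f=x^2-z^2$, the trajectory on the positive $x$-axis is bounded, but no nonempty bounded open set is forward invariant.
\end{remark}

We start from the non-oscillation theorem.

\begin{theorem}[{\cite[Theorem 1.2]{Ding}, \cite[Corollary 1.2]{DJK}}]\label{thm:nonosc}
Let $x(t)$ be a convergent gradient trajectory of a real analytic function, and let $S$ be subanalytic. Then either $x(t)\in S$ for all large $t$, or $x(t)\notin S$ for all large $t$.
\end{theorem}

It allows us to replace a trajectory by an algebraic object.

\begin{definition}[Formal Trajectory]
A \emph{formal trajectory} of $f$ is a field $\F=k\gen x$ with a convex subring $\OO\supset k$, such that $x\in\OO^d$ is independent, $\nabla f(x)\prec1$, and the derivation $\dot q=-\nabla q\cdot\nabla f$ satisfies
\begin{equation}\label{eq:H}
0<q\prec1\ \text{ and }\ p\preceq1\quad\Longrightarrow\quad \dot q<0\ \text{ and }\ \dot p\prec\dot q/q .
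\end{equation}
In the analytic setting we also require $x$ to lie in some cube $[-n,n]^d$.
\end{definition}

Next we describe the regions of Section~\ref{sec:intuition} by finitely many inequalities. We write $q^\dagger=q'/q$.

\begin{definition}[Block]\label{def:block}
A \emph{block} for $f$ consists of the following definable data.
\begin{itemize}
\item $C^2$ coordinates $(u,y,\zeta)$ and a positive $C^1$ function $\tau$ on an open subset of $d$-space. The tuple $y$ is nonempty and positive, while $u$ and $\zeta=(\zeta_1,\dots,\zeta_m)$ may be empty.
\item A nonempty cusp $\mathcal C=\{u\in U,\ y>0,\ y^\alpha<\psi(u)\text{ for }\alpha\in\cA\}$, where $\psi\le1$ and $\cA$ contains the unit vectors. The range of the coordinates must contain $\mathcal C\times[-1,1]^m$, and $B$ denotes the preimage of this set.
\item A label, \emph{stable} or \emph{unstable}, for each $\zeta_j$.
\item A diagonal matrix $\Lambda$ of \emph{weights} $y^\beta$ with rational $\beta\ge0$, equal to $1$ in the rows of $u$.
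\item A $C^1$ map $\pi$ from $U$ to $d$-space, a continuous function $\omega>0$ on $U$, a rational $\varepsilon>0$ and an integer $n\ge0$.
\end{itemize}
Let a prime denote the derivative along $-\nabla f/\tau$. Let $J$ be the Jacobian of this vector field in the coordinates $(u,\log y,\zeta)$, and let $M=\Lambda J\Lambda^{-1}+\Lambda'\Lambda^{-1}$ be the \emph{weighted Jacobian}. Its entries are definable. We require the following on $B$, with $\omega=\omega(u)$.
\begin{itemize}
\item[(B1)] $\tau\le1/\omega$, \ $\norm{x-\pi(u)}\le y_1^\varepsilon$, \ and $\norm{u'}\le-(y_1^\varepsilon)'$.
\item[(B2)] $\omega\le-y_i^\dagger\le\omega^{-1}(y_1\cdots y_{i-1})^{-n}$ for every $i$.
\item[(B3)] Where $|\zeta_j|=1$, the product $\zeta_j\zeta_j'$ is positive if $\zeta_j$ is unstable and negative if it is stable.
\item[(B4)] $M_{ii}\ge\omega$ in the rows of unstable $\zeta_j$, and $M_{ii}\le-\omega$ in the rows of $y$ and of stable $\zeta_j$. All other entries of $M$ have absolute value at most $y_1^\varepsilon$.
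\item[(B5)] $(y^\alpha)'<0$ for $\alpha\in\cA$.
\end{itemize}
The block is \emph{stable} if every $\zeta_j$ is, and \emph{unstable} otherwise. It \emph{captures} a trajectory if the trajectory eventually stays in $B$, and along it $u$ converges to a point of $U$ and $y^\alpha\to0$ for $\alpha\in\cA$.
\end{definition}

Unstable blocks will play the part of strict saddles, and stable blocks that of minimizers.

\begin{proposition}\label{prop:dyn}
Let $k\subset\R$.
\begin{enumerate}
\item The initial points whose trajectories are captured by a given unstable block form a null set.
\item A stable block contains nonempty, bounded, open, forward invariant, definable sets $\Omega$ on which the limit map is $C^1$ with values in $\pi(U)$. Every captured trajectory enters one of them.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:block}
Let $(\F,\OO)$ be a formal trajectory, and let $S$ be a definable set containing $x$. There is a block with $x\in B\subset S$ such that $u(x)$ is independent, $k\gen{u(x)}$ lifts the residue field, and $y(x)^\alpha\prec1$ for all $\alpha\in\cA$.
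\end{proposition}

Before proving these propositions, we deduce the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose the setting so that $k\subset\R$ is countable and the members of $\mathcal S$ are definable. There are countably many definable sets, and hence countably many blocks. Discard every $x_0$ for which $x(n)$ lies in a definable set with empty interior for some integer $n\ge0$. Discard also every $x_0$ captured by an unstable block. The time-$n$ maps are diffeomorphisms onto their images, so by Proposition~\ref{prop:dyn} we have discarded a null set.

Let $x_0\in W$ be a remaining point. By Theorem~\ref{thm:nonosc}, the definable sets that contain the tail of $x(t)$ form an ultrafilter, and all of them have interior. Therefore the germs at $t=\infty$ of the functions $q(x(t))$, with $q$ definable, form a model $\F=k\gen x$ in which $x$ is independent. A definable set contains $x$ exactly when it contains the tail.

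Let $\OO$ be the ring of bounded germs. The derivation is $d/dt$, so every germ is eventually monotone. If $0<q\to0$, then $\dot q<0$ and $\dot q/q$ is not integrable. If $p$ is bounded, then $\dot p$ is integrable, so the ratio of $\dot p$ to $\dot q/q$, which has a limit, tends to zero. This proves \eqref{eq:H}, and $(\F,\OO)$ is a formal trajectory.

Proposition~\ref{prop:block} gives a block $B\subset S$ that contains the tail. The element $\min(1,\dist(u,U^c))$ of $k\gen u$ is positive, so it is not infinitesimal, and the limit of $u$ lies in $U$. Thus the block captures the trajectory. It must then be stable, and Proposition~\ref{prop:dyn} supplies $\Omega$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:dyn}}

Take a rational point $c\in U$ and a rational $\delta>0$ such that the closed $\delta$-ball about $c$ lies in $U$. Require that $\psi>\delta$ on this ball and that the minimum $\omega_0$ of $\omega$ on it is at least $3d\delta^\varepsilon$. Put
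\[
\cN=\{\norm{u-c}+2y_1^\varepsilon<\delta,\quad y^\alpha<\delta\text{ for }\alpha\in\cA,\quad \norm\zeta_\infty\le1\}\subset B .
\]
This set is bounded, by (B1). It is nonempty, because some $y$ has $y^\alpha<1$ for all $\alpha\in\cA$, and we may take a high power of it. Every captured trajectory eventually stays in one of these countably many sets.

We use the time $s$ given by $ds=\tau\,dt$. While a trajectory is in $\cN$, the functions $\norm{u-c}+2y_1^\varepsilon$ and $y^\alpha$ decrease, and $y_1(s)\le e^{-\omega_0s}$. By (B2) and induction on $i$, each $y_i$ is bounded away from zero on bounded intervals of $s$. So the trajectories that start in a compact subset of $\cN$ remain in a compact subset of $\cN$ on any bounded interval, unless they reach an unstable face. By (B3) they leave at once if they do, and they cannot reach a stable face from inside. For a trajectory that stays in $\cN$ forever, $s\to\infty$ and $t\to\infty$ are equivalent, by this compactness and by $\tau\le1/\omega_0$. Finally, a tangent vector carried by the flow gives a solution $v=\Lambda(\delta u,\delta\log y,\delta\zeta)$ of $v'=Mv$.

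Suppose the block is stable. The interior $\Omega$ of $\cN$ is forward invariant, and trajectories in $\cN$ enter it immediately. By (B1), $u(s)$ has a limit $u_\infty\in U$, and $x_\infty=\pi(u_\infty)$. By (B4), $\norm v_\infty$ grows at a rate at most $dy_1^\varepsilon\le de^{-\varepsilon\omega_0s}$, so it stays bounded. The rows of $u$ then give $\norm{(\delta u)'}\le Ce^{-\varepsilon\omega_0s}\norm{v(0)}$. Hence $u(s)$ and its derivative in the initial point converge locally uniformly on $\Omega$, and the limit map is $C^1$.

Suppose the block is unstable. Fix values of $u$, $y$ and the stable $\zeta_j\in(-1,1)$, and let the unstable coordinates $\zeta^+$ range over their closed cube $Q$. Follow a nonzero vector that is initially tangent to $Q$. Let $p$ be the largest $|v_i|$ over the unstable rows, and $q$ the largest over the other rows. As long as $q\le p$, (B4) gives $p'\ge\frac23\omega_0p$ and $q'\le\frac13\omega_0p$ for the right derivatives. Since $q(0)=0$, the inequality $q<p$ persists. The weights are at most $1$, and are constant on $Q$. Therefore, for some $c_0>0$,
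\begin{equation}\label{eq:expand}
\norm{\delta\zeta^+(s)}_\infty\ge c_0\,e^{2\omega_0s/3}\norm{\delta\zeta^+(0)}_\infty .
\end{equation}

Let $\mathcal D$ be the open set of pairs $(\xi,s)\in Q\times[0,\infty)$ such that the trajectory from $\xi$ is in the interior of $\cN$ throughout $[0,s]$. By \eqref{eq:expand}, the map $(\xi,s)\mapsto(\zeta^+(s),s)$ is a local homeomorphism from $\mathcal D$ to $\operatorname{int}Q\times[0,\infty)$. It is also proper. Indeed, a limit of such trajectory segments lies in $\cN$, and it cannot touch a face if it ends with $\zeta^+\in\operatorname{int}Q$. So the map is a covering. It has one sheet over $s=0$, and is therefore a homeomorphism. For fixed $s$, its inverse is defined on a convex set, and by \eqref{eq:expand} it has Lipschitz constant at most $c_0^{-1}e^{-2\omega_0s/3}$.

It follows that at most one point of $Q$ stays in $\cN$ forever. By Fubini's theorem, the Borel set of all points that stay in $\cN$ forever is null. Its preimages under the time-$n$ maps, for all integers $n\ge0$ and all $\cN$, cover the captured points. \qed

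\subsection{Proof of Proposition~\ref{prop:block}}

We first isolate the property of the Hessian that we use. Consider a real closed field with a convex valuation ring and a derivation such that $q\preceq1$ implies $q'\prec1$. The substitution $v=P\tilde v$ turns the equation $v'=Mv$ into the one with matrix
\[
M^P=P^{-1}MP-P^{-1}P' .
\]
We call $M$ and $M^P$ \emph{equivalent}, and note that $(M^P)^Q=M^{PQ}$. The Jacobians of a vector field in two coordinate systems are equivalent. A matrix is \emph{nearly symmetric} if it is symmetric up to $o(1)$, and \emph{symmetrizable} if it is equivalent to a nearly symmetric matrix. An orthogonal matrix $Q$ has bounded entries, so $Q'=o(1)$, and $M\mapsto M^Q$ preserves near symmetry. By the spectral theorem, a symmetrizable matrix is therefore equivalent to a diagonal matrix plus $o(1)$.

\begin{lemma}\label{lem:tri}
If the valuation is nontrivial, a block triangular matrix is symmetrizable if and only if its diagonal blocks are.
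\end{lemma}

\begin{proof}
It suffices to treat an upper triangular $M$ with two blocks. Suppose $M=M_0^P$ with $M_0$ nearly symmetric. Write $P=QT$ with $Q$ orthogonal and $T$ upper triangular. Then $M_0^Q=M^{T^{-1}}$ is nearly symmetric, and its diagonal blocks are equivalent to those of $M$. Conversely, make the diagonal blocks nearly symmetric and then apply $P=\diag(I,rI)$. This multiplies the off-diagonal block by $r$ and adds a scalar matrix to the second block. Take $r\ne0$ small enough.
\end{proof}

A \emph{system} is a field $\F=k\gen x$ with $x$ independent, a convex subring $\OO\supset k$, and a vector field $X$ with entries in $\F$, such that the derivation $q'=\nabla q\cdot X$ satisfies:
\begin{itemize}
\item[(S1)] if $q\preceq1$, then $q'\prec1$;
\item[(S2)] if $0<q\prec1$, then $q^\dagger<0$ and $q^\dagger\succeq1$;
\item[(S3)] the Jacobian of $X$ is symmetrizable.
\end{itemize}
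A \emph{frame} is a pair of tuples $(u,y)$ in $\F$ with the following properties. The tuple $u$ is independent and $k\gen u$ lifts the residue field. The $y_i$ are positive infinitesimals of nondecreasing level, whose values are a basis of the value group. Each infinitesimal $y^\alpha$ has the level of the last $y_j$ with $\alpha_j\ne0$.

A frame turns asymptotic statements into definable inequalities. If $q\prec1$, then $|q|\le y_1^\varepsilon$ for some rational $\varepsilon>0$. If $q\succeq1$, then $|q|\ge\omega(u)$ for some positive $\omega(u)\in k\gen u$.

\begin{proposition}[Normal Form]\label{prop:nf}
Every system has a frame $(u,y)$ with the following property. For each definable set $S\ni x$, the functions $u,y$ extend to definable $C^2$ coordinates $(u,y,\zeta)$ near $x$, with $\zeta(x)\prec1$, whose range contains the \emph{fiber} $\{(u(x),y(x))\}\times[-1,1]^m$. The corresponding points lie in $S$. There are labels and weights such that, at all points of the fiber with coordinates in $\F$:
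\begin{itemize}
\item[(N1)] where $|\zeta_j|=1$, we have $\zeta_j\zeta_j'\succeq1$, with the sign required by (B3);
\item[(N2)] $M_{ii}\succeq1$ in the rows of $y$ and $\zeta$, with the sign required by (B4), and all other entries of $M$ are $o(1)$.
\end{itemize}
\end{proposition}

We prove this in Section~\ref{sec:nf}. To apply it, let $(\F,\OO)$ be a formal trajectory. The valuation is nontrivial, since $\norm{\nabla f}^2$ is a nonzero infinitesimal. Choose a positive infinitesimal $\sigma$ of the lowest level, and put
\[
\tau=-\dot\sigma/\sigma>0,\qquad X=-\nabla f/\tau .
\]
Then (S1) follows from \eqref{eq:H}. If $0<q\prec1$, then $q\prec\sigma^\eta$ for some rational $\eta>0$. Applying \eqref{eq:H} to $q/\sigma^\eta$ gives $q^\dagger<-\eta$, which proves (S2). For $q=\norm{\nabla f}^2$ we have $\dot q/q\preceq1$, because the Hessian is bounded. Hence $\tau\preceq1$.

To check (S3), let $M_0=-\nabla^2f/\tau$. The Jacobian of $X$ is $J=M_0-X(\nabla\tau)^T/\tau$, and $(\nabla f)'=M_0\nabla f$. Let $P$ be invertible with first column $\nabla f$. Then $M_0^P$ has first column zero, and $J^P$ differs from it only in the first row. The two matrices are block triangular with the same lower right block. Since $M_0$ is symmetric, Lemma~\ref{lem:tri} shows that $J$ is symmetrizable.

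Let $(u,y)$ be the frame given by Proposition~\ref{prop:nf}, and let $\pi(u)\in k\gen u^d$ have the same residue as $x$. By (S1) applied to $y_i^\eta$, we have $y_i^\dagger\prec y_i^{-\eta}$ for every rational $\eta>0$. So $1/|y_i^\dagger|$ is either $\asymp1$ or an infinitesimal of lower level than $y_i$. Thus (B2) holds at $x$ for some $\omega$ and $n$. For $i\le j$ we have $y_j\prec y_i^\eta$ for some rational $\eta>0$, so $y_i^\dagger/y_j^\dagger\preceq1$ by (S2). Let $c_{ij}(u)\in k\gen u$ have the same residue as this ratio. For suitable $\omega$ and $\varepsilon_0>0$, the point $x$ satisfies (B2) and
\begin{equation}\label{eq:base}
\tau\le1/\omega(u),\qquad \max\Big\{\norm{x-\pi(u)},\ \norm{u'},\ \max_{i\le j}|y_i^\dagger/y_j^\dagger-c_{ij}(u)|\Big\}\le y_1^{\varepsilon_0}.
\end{equation}

Shrink $S$ to an open set on which these inequalities hold and $\tau$ is positive and $C^1$. Apply Proposition~\ref{prop:nf} to this set, and restrict the coordinates to it. The functions in (N2) attain their extrema on the fiber, and $u,y$ are constant there. So (B1)--(B4) hold on the whole fiber, for some $\varepsilon<\varepsilon_0$ and a smaller $\omega$. This statement, together with the inclusion of the fiber in the range of the coordinates, is a definable condition on $(u,y)$. By Lemma~\ref{lem:cusp} it holds on a cusp. We add the unit vectors to $\cA$, arrange that $\psi\le1$, and shrink $U$ so that $\pi$ is $C^1$ and $\omega$ is continuous and positive.

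It remains to arrange (B5). Let $\alpha\in\cA$, and let $j$ be the last index with $\alpha_j\ne0$. Then $y^\alpha\prec y_j^\eta$ for some rational $\eta>0$. By (S2), $(y^\alpha)^\dagger/y_j^\dagger>\eta$, and taking residues gives $\sum_{i\le j}\alpha_ic_{ij}(u)\ge\eta$. Shrink $U$ so that this inequality holds on $U$, and decrease $\psi$ so that $\norm\alpha_1\psi^{\varepsilon_0}<\eta$. By \eqref{eq:base}, $(y^\alpha)^\dagger/y_j^\dagger>0$ on $B$, and so $(y^\alpha)'<0$. The set $\cA$ has not changed, so we can do this for all its members. \qed

\subsection{Proof of Proposition~\ref{prop:nf}}\label{sec:nf}

We use induction on the number of levels. If there are none, then $X=0$ by (S1), and we take $u=x$. Otherwise we split off the highest level.

\paragraph{Step 1: The highest level.} Let $Y$ be a positive infinitesimal of the highest level, and put
\[
\nu(q)=\sup\{s\in\Q:|q|\le Y^s\}.
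\]
This is a real-valued valuation whose ring is convex and contains $\OO$. We write $q=O(Y^s)$ for $\nu(q)\ge s$. If $s>0$, this implies $q\prec1$. We claim that
\begin{equation}\label{eq:mono}
\nu(q')\ge\nu(q)\quad\text{for all }q\in\F .
\end{equation}
For $q\asymp1$ this follows from (S1). For $0<q\prec1$, (S1) gives $q^\dagger\prec q^{-\eta}$ for every rational $\eta>0$, so $\nu(q^\dagger)\ge0$. The other cases follow by inversion and change of sign.

Let $A=k\gen a$, with $a$ independent, lift the residue field of $\nu$. Let $y$ be a positive tuple, with $Y$ among its entries, whose $\nu$-values are positive and form a basis of $\nu(\F^\times)$ over $\Q$. By Lemma~\ref{lem:cusp}, we can complete $(a,y)$ to an independent tuple $(a,y,z)$ that generates $\F$. We work in these coordinates, and put
\[
b=(a,\log y),\qquad D=\partial/\partial b=(\partial/\partial a,\ y\,\partial/\partial y),\qquad V=b'=(a',y^\dagger),\qquad H=z'.
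\]
By \eqref{eq:mono}, $V=V_0+O(Y^\rho)$ for some vector $V_0=(F_0,G_0)$ over $A$ and some rational $\rho>0$.

A \emph{term} is an element $cy^\gamma$ with $c\in A$. Let $R$ be the ring of finite sums of terms. Every nonzero $q\in\F$ has a unique leading term $e$, defined by $\nu(q-e)>\nu(q)$. The components of $D$ and the derivation $\partial_0=V_0\cdot D$ map each $Ay^\gamma$ into itself, and
\begin{equation}\label{eq:d0}
\nu(q'-\partial_0q)\ge\nu(q)+\rho\quad\text{for }q\in R .
\end{equation}

\paragraph{Step 2: $R$ is dense in $\F$ for the valuation $\nu$.} First let $E=A\gen y$. We claim that for $q\in E$ and any $s$ there is $h\in R$ with
\begin{equation}\label{eq:approx}
q-h=O(Y^s),\qquad D(q-h)=O(Y^s).
\end{equation}
The closure of $R$ in the completion $\hF$ is a complete valued field with real closed residue field and divisible value group, so it is real closed. The derivations $D$ extend to it by continuity. In the polynomial setting, $E$ is algebraic over the fraction field of $R$, and derivations extend uniquely to algebraic extensions, so the claim follows.

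In the analytic setting, the elements that satisfy \eqref{eq:approx} for every $s$ form a ring containing $R$. This ring is closed under each of our restricted analytic functions $g$. To see this, write the argument as $a_0+\delta$ with $a_0$ over $A$ and $\nu(\delta)>0$, and apply Taylor's formula to $g$ and $\nabla g$ at $a_0$. It is closed under inverses and roots in the same way, after the leading term is factored out. By our choice of language, it is all of $E$.

Now suppose that some $w\in\F$ is not in the closure of $R$. Subtracting leading terms repeatedly produces terms $e_1,e_2,\dots$ whose values $\gamma_1<\gamma_2<\cdots$ have a finite limit $\gamma$. After removing finitely many of them from $w$, we may assume that $\gamma_1>\gamma-\rho$. Put $w_j=\sum_{i<j}e_i$. By \eqref{eq:mono}, \eqref{eq:d0} and induction on $l$, the derivatives of $w$ satisfy
\begin{equation}\label{eq:ders}
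w^{(l)}=\partial_0^lw_j+O(Y^{\gamma_j}).
\end{equation}
We will find a linear differential equation satisfied by all but finitely many of the $e_i$.

Since $\F$ is finitely generated, some $w^{(r)}$ lies in $E\gen{w,\dots,w^{(r-1)}}$. So there is a least $r\ge0$ such that
\[
w^{(r)}=G(\mathbf w)+O(Y^\gamma),\qquad \mathbf w=(w,\dots,w^{(r-1)}),
\]
for some function $G$ definable over $E$. Put $\mathbf w_j=(\partial_0^lw_j)_{l<r}$. Choose rationals $s_j\in(\gamma_{j-1},\gamma_j)$, and let $I_j$ be the closed cube with center $\mathbf w_j$ and radius $Y^{s_j}$. These cubes are nested and contain $\mathbf w$.

Every set definable over $E$ that contains $\mathbf w$ contains some $I_j$. Indeed, if $l<r$ and $g\in E\gen{w,\dots,w^{(l-1)}}$, then $\nu(w^{(l)}-g)<\gamma$ by the minimality of $r$. So $g$ lies outside the $l$th side of $I_j$ for large $j$. Apply this to the two functions that bound the last coordinate of a cell around $\mathbf w$. That they lie on either side of this interval is a condition on the preceding coordinates, definable over $E$, and induction completes the argument.

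Consequently there is a cube $I_{j_0}$ on which $G$ is $C^2$, and on which each of its first and second partial derivatives either vanishes or stays within a factor of two of its leading term at $\mathbf w$. Let $\beta=\min(0,\nu(\nabla G(\mathbf w)))$. The mean value theorem gives $\nu(\nabla^2G)\ge\beta-s_{j_0}$ on $I_{j_0}$. For large $j$ we have $2\gamma_j-s_{j_0}>\gamma$, so Taylor's formula yields
\[
(w^{(r)}-\partial_0^rw_j)-\nabla G(\mathbf w)\cdot(\mathbf w-\mathbf w_j)=G(\mathbf w_j)-\partial_0^rw_j+O(Y^{\beta+\gamma}).
\]
Divide by a monomial of value $\beta$. The coefficients on the left then differ by elements of positive value from some $\ell_0,\dots,\ell_r\in A$, which are not all zero and do not depend on $j$. Since $G(\mathbf w_j)\in E$, we can use \eqref{eq:approx} on the right. For a large fixed $j$ we obtain
\[
\sum_{l\le r}\ell_l\,(w^{(l)}-\partial_0^lw_j)\in R+O(Y^\gamma).
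\]
Let $\mathcal L=\sum_l\ell_l\partial_0^l$. By \eqref{eq:ders}, the left side equals $\sum_{j\le i<j'}\mathcal Le_i+O(Y^{\gamma_{j'}})$ for every $j'>j$. Each $\mathcal Le_i$ is zero or a term of value $\gamma_i$, and an element of $R$ has finitely many terms. Therefore $\mathcal Le_i=0$ for all large $i$.

This is impossible. If $p/q\ne0$ is a constant of $\partial_0$ in the fraction field of $R$, then comparing lowest terms in $q\,\partial_0p=p\,\partial_0q$ shows that its leading term $e$ is a constant too. By \eqref{eq:d0}, $e^\dagger\prec1$, and (S2) forces $\nu(e)=0$. So all nonzero constants have value zero. The $e_i$ have distinct values, and are therefore linearly independent over the constants. But the kernel of $\mathcal L$ has dimension at most $r$ over the constants. This proves that $R$ is dense.

It follows that $\hF$ is real closed, and that $D|_R$ extends continuously to commuting derivations $\hD$ of $\hF$ that do not decrease $\nu$. These are total derivatives, in which $z$ is regarded as a series in $(a,y)$. More precisely,
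\begin{equation}\label{eq:chain}
\hD q=Dq+(\partial_zq)\,\hD z,\qquad q'=V\cdot\hD q\qquad(q\in\F).
\end{equation}
For the first identity, let a tuple $h$ over $R$ tend to $z$, and differentiate $q(a,y,h)\in E$, using $\hD=D$ on $E$. The second holds on $R$, and hence everywhere by \eqref{eq:mono}. It extends the derivation to $\hF$, where (S1) remains true for the convex hull of $\OO$.

\paragraph{Step 3: The linearized equation splits.} Let $J$ be the Jacobian in the coordinates $(b,z)$. Applying $\hD$ to $H=V\cdot\hD z$ gives $\hD H=(\hD z)'+(\hD z)(\hD V)$. Together with \eqref{eq:chain}, this shows that
\[
J=\begin{bmatrix}DV&\partial_zV\\ DH&\partial_zH\end{bmatrix}
\quad\text{is transformed by}\quad
\begin{bmatrix}I&0\\ \hD z&I\end{bmatrix}
\quad\text{into}\quad
\begin{bmatrix}\hD V&\partial_zV\\ 0&L\end{bmatrix},
\]
where $L=\partial_zH-(\hD z)\,\partial_zV$. By Lemma~\ref{lem:tri}, both $L$ and $\hD V$ are symmetrizable over $\hF$.

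We claim that $A$, with the ring $A\cap\OO$ and the vector field $F_0$, is a system. Its derivation is $\partial_0$, so (S1) and (S2) follow from \eqref{eq:d0}. If its valuation is trivial, then $F_0=0$ and (S3) is clear. Otherwise consider the reduction map from $\{\nu\ge0\}$ onto $A$. It carries our derivation to $\partial_0$, and infinitesimals to infinitesimals. We have
\begin{equation}\label{eq:DV}
\hD V=\begin{bmatrix}\partial_aF_0&0\\ \partial_aG_0&0\end{bmatrix}+O(Y^\rho),
\end{equation}
so by Lemma~\ref{lem:tri} it suffices to show that the reduction of $\hD V$ is symmetrizable.

Write $\hD V=M_0^P$ with $M_0$ nearly symmetric. The singular value decomposition gives $P=Q\Delta T$, where $Q$ is orthogonal, $\Delta$ is a diagonal matrix of monomials in $y$, and $\nu(T),\nu(T^{-1})\ge0$. Put $M_1=M_0^Q$, which is nearly symmetric, and $M_2=M_1^\Delta=(\hD V)^{T^{-1}}$. Then $\nu(M_2)\ge0$, and the reductions of $M_2$ and $\hD V$ are equivalent. For $i\ne j$ we have $(M_2)_{ij}=(M_1)_{ij}\Delta_j/\Delta_i$. Suppose that $\nu(\Delta_j)>\nu(\Delta_i)$. From $\nu((M_2)_{ji})\ge0$ we get $\nu((M_1)_{ji})>0$. Near symmetry gives $\nu((M_1)_{ij})\ge0$, so $(M_2)_{ij}$ reduces to zero. Thus, when indices with equal $\Delta_i$ are grouped, the reduction of $M_2$ is block triangular with nearly symmetric diagonal blocks. Lemma~\ref{lem:tri} proves the claim.

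The system $A$ has all the levels of $\F$ except the highest. Let $(u,\bar y)$ be the frame provided for it by induction. Then $(u,(\bar y,y))$ is a frame of $\F$, and it has been chosen without reference to $S$.

\paragraph{Step 4: The horn at the highest level.} Choose $P$ with $L^P=\diag(\mu_j)+o(1)$. Since $L^P$ depends continuously on $P$, Step~2 lets us take the entries of $P$ in $R$. Let $\kappa=-Y^\dagger$, which is positive and $\succeq1$. Label the index $j$ unstable if $\mu_j\ge-n\kappa$ for some integer $n$, and stable otherwise. For all large integers $N$, both $\mu_j+N\kappa$ and $\mu_j+N\kappa/2$ are at least $\kappa$ for unstable $j$, and at most $-\kappa$ for stable $j$.

Choose a tuple $h$ over $R$ with $z-h=O(Y^{2N})$, and put $\Pi=Y^NP$. Both are definable functions of $(a,y)$. We replace $z$ by the coordinate $\zeta=\Pi^{-1}(z-h)$, which obeys
\begin{equation}\label{eq:zeta}
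\zeta'=\Pi^{-1}\big(K-(V\cdot D\Pi)\zeta\big),\qquad K=H-V\cdot Dh .
\end{equation}
Below, $C$ denotes real constants that do not depend on $N$. The $D$-derivatives of $h$, $\Pi$ and $\Pi^{-1}$, of any order including zero, are respectively $O(Y^{-C})$, $O(Y^{N-C})$ and $O(Y^{-N-C})$. At the point $x$ we have $\zeta=O(Y^{N-C})$ and
\[
K=(z-h)'=O(Y^{2N}),\qquad \hD K=O(Y^{2N}),\qquad \partial_zK=L+O(Y^{2N-C}).
\]

Keep $(a,y)$ fixed. Some closed ball of radius $Y^C$ about $z$ corresponds to points in $S$ and in the domain of our coordinates. On this ball, $V$, $K$ and their derivatives of order at most two are $O(Y^{-C})$. For large $N$, the ball contains all the points $\tilde z=h+\Pi\zeta$ with $\norm\zeta_\infty\le1$. These satisfy $\tilde z-z=\Pi\zeta+O(Y^{2N})$, and their $b$-derivative at fixed $\zeta$ is $\hD z+O(Y^{N-C})$. By Taylor's formula, at $\tilde z$ we have
\[
K=L\Pi\zeta+O(Y^{2N-C}),\qquad \partial_zK=L+O(Y^{N-C}),\qquad V=V(x)+O(Y^{N-C}).
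\]
By \eqref{eq:chain}, the $b$-derivatives of $V$ and $K$ at fixed $\zeta$ are $\hD V+O(Y^{N-C})$ and $O(Y^{N-C})$. Substituting in \eqref{eq:zeta}, we find that on the whole cube
\begin{equation}\label{eq:top}
\zeta'=L^\Pi\zeta+O(Y^{N-C}),\qquad
\frac{\partial(b',\zeta')}{\partial(b,\zeta)}=\begin{bmatrix}\hD V&0\\ O(Y^{-C})&L^\Pi\end{bmatrix}+O(Y^{N-C}).
\end{equation}
Since $L^\Pi=\diag(\mu_j+N\kappa)+o(1)$, the first formula gives (N1) for $\zeta$.

Give $a$, $\log y$ and $\zeta$ the weights $1$, $Y^{\rho/2}$ and $Y^{N/2}$, and fix $N$ large enough. By \eqref{eq:DV} and \eqref{eq:top}, on the cube we have $a'=F_0+O(Y^{\rho/2})$, and the weighted Jacobian is
\begin{equation}\label{eq:weighted}
\begin{bmatrix}\partial_aF_0&0&0\\ 0&-\frac{\rho}{2}\kappa I&0\\ 0&0&\diag(\mu_j+\frac N2\kappa)+o(1)\end{bmatrix}+O(Y^{\rho/2}).
\end{equation}
Its last two diagonal blocks have the form required by (N2).

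\paragraph{Step 5: The lower levels.} The conclusions of Step~4 are uniform on the cube, because extrema are attained there. Replace each $O(Y^{\rho/2})$ by the bound $Y^{\rho/3}$. In (N1), and in (N2) for the last two diagonal blocks, replace each asymptotic statement by a bound that is a definable function of the frame $(u,\bar y,y)$. Add the requirement that the cube correspond to points in $S$ and in the domain of the coordinates $(a,y,\zeta)$. The result is a definable condition satisfied by $(a,y)$. By Lemma~\ref{lem:cusp} for the valuation $\nu$, it holds on a cusp
\[
\{\tilde a\in U,\ \tilde y>0,\ \tilde y^\alpha<\psi(\tilde a)\text{ for }\alpha\in\cA\},\qquad\text{where }\nu(y^\alpha)>0\text{ for }\alpha\in\cA .
\]

Now apply the inductive hypothesis to the system $A$ and the set $U$. We obtain coordinates $(u,\bar y,\bar\zeta)$ on $a$-space, with labels, weights $\bar\Lambda$, and a weighted Jacobian $\bar M$ for the vector field $F_0$. Their fiber $\Phi\subset U$ is closed, bounded and definable over $A$. So the extrema of continuous definable functions on $\Phi$, or on one of its faces, belong to $A$. This has three consequences for the points $\tilde a\in\Phi$ with coordinates in $\F$.
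\begin{enumerate}
\item Conditions (N1) and (N2) for $F_0$ hold at $\tilde a$.
\item We have $\nu(\psi(\tilde a))=0$, so $(\tilde a,y)$ lies in the cusp. Since $u$ and $\bar y$ are constant on $\Phi$, the estimates of Step~4 hold over $(\tilde a,y)$ with the same bounds as over $(a,y)$.
\item The matrix $\Theta=\bar\Lambda\,\partial(u,\log\bar y,\bar\zeta)/\partial a$, its inverse and its first derivatives have $\nu\ge0$ at $\tilde a$.
\end{enumerate}
Take $(u,(\bar y,y),(\bar\zeta,\zeta))$ as coordinates, with the labels and weights already chosen. The weighted Jacobian is obtained by transforming \eqref{eq:weighted} by $\diag(\Theta^{-1},I,I)$. Its upper left block is
\[
\Theta(\partial_aF_0)\Theta^{-1}+(F_0\cdot\partial_a\Theta)\Theta^{-1}+O(Y^{\rho/3})=\bar M+O(Y^{\rho/3}).
\]
The off-diagonal blocks remain $O(Y^{\rho/3})$, and the other diagonal blocks do not change. Likewise $\bar\zeta'$ differs from $F_0\cdot\partial_a\bar\zeta$ by $O(Y^{\rho/3})$. All these errors are infinitesimal, so (N1) and (N2) hold on the full fiber. \qed

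\subsection{Further consequences of Theorem~\ref{thm:main}}

\begin{corollary}\label{cor:smooth}
There is an open set $W_0\subset W$ such that $W\setminus W_0$ is null and the limit map is $C^1$ on $W_0$.
\end{corollary}

\begin{proof}
Let $\mathcal S$ consist of the balls of integer radius about the origin. Take for $W_0$ the union of the preimages, under the flow, of the resulting sets $\Omega$.
\end{proof}

\begin{theorem}\label{thm:dichotomy}
Let $f$ be real analytic and let $Z$ be a subanalytic set of critical points. Then $W^s(Z)$ is the union of an open set and a null set. Moreover, the following are equivalent:
\begin{enumerate}
\item $W^s(Z)$ has positive measure;
\item $W^s(Z)$ has nonempty interior;
\item there is a trap for $Z$.
\end{enumerate}
If $f$ is a polynomial and $Z$ is semialgebraic, the trap can be taken semialgebraic.
\end{theorem}

\begin{proof}
Cells are locally closed, so $Z$ is a countable union of compact subanalytic sets $Z_i$, which are semialgebraic if $Z$ is. Apply Theorem~\ref{thm:main} to the compact sets
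\[
S_{i,n}=\{x:\ \norm x\le n,\ \dist(x,Z_i)^n\le\norm{\nabla f(x)}\}.
\]
Every critical point in $S_{i,n}$ belongs to $Z$. By \eqref{eq:loj}, a trajectory that converges to a point of $Z$ eventually stays in some $S_{i,n}$. So for almost every $x_0\in W^s(Z)$, the trajectory enters an open forward invariant set $\Omega\subset S_{i,n}$, and the closure of $\Omega$ is a trap for $Z$. A trajectory in a trap converges to a critical point in it, so every trap lies in $W^s(Z)$. In particular $x_0$ is an interior point of $W^s(Z)$. All the assertions follow.
\end{proof}

The set of saddle points is subanalytic, and taking it as $Z$ gives the criterion stated in the introduction. For polynomials we can also recognize, in finite time, that no trap exists. The reason is that Proposition~\ref{prop:block} is purely algebraic, so it applies to every model of a suitable first-order theory.

\begin{theorem}\label{thm:decide}
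Let $f_\theta$ be the polynomial of degree at most $r$ in $d$ variables with coefficient vector $\theta$. Let $Z_\theta\subset\R^d$ be a semialgebraic family defined over $\Q$. Then
\[
\mathcal P=\{\theta:\ \text{the stable set of $Z_\theta$ for the gradient flow of $f_\theta$ has positive measure}\}
\]
is semialgebraic over $\Q$. An algorithm computes a formula for $\mathcal P$ from $d$, $r$ and a formula for $Z_\theta$.
\end{theorem}

\begin{proof}
If $f_\theta$ is constant, then $\theta\in\mathcal P$ exactly when $Z_\theta$ has interior. So we restrict attention to nonconstant $f_\theta$.

A \emph{template} $T$ is a list of candidates for the data in Definition~\ref{def:block}. It consists of formulas in the language of ordered fields, with $\theta$ as parameter, together with labels and rational exponents. Templates can be enumerated effectively. The statement that $T$ defines a block for $f_\theta$ is a formula $\mathrm{Block}_T(\theta)$, computable from $T$. For a template with only stable labels, let $\mathrm{Trap}_T(\theta)$ say that $\mathrm{Block}_T(\theta)$ holds and that $\pi(U)\subset Z_\theta$. For real $\theta$, Proposition~\ref{prop:dyn} shows that $\mathrm{Trap}_T(\theta)$ implies $\theta\in\mathcal P$.

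Add to the language a predicate $\OO$, a function symbol $q\mapsto\dot q$, and constants $\theta$ and $x$. Statements about the residue field are first-order in this language. Consider the following effectively enumerable list of axioms.
\begin{enumerate}
\item The field is real closed, $\OO$ is a convex subring, and the dot is a derivation satisfying \eqref{eq:H}.
\item We have $\dot\theta=0$, and $f_\theta$ is nonconstant. For each integer polynomial $p$, the element $p(\theta)$ is zero or a unit of $\OO$. For each integer polynomial $p$ in both sets of variables, $p(\theta,x)=0$ only if all coefficients of $p(\theta,\cdot)$ vanish.
\item We have $x\in\OO^d$ and $\dot x=-\nabla f_\theta(x)\prec1$, and the residue of $x$ lies in $Z_\theta$.
\item For each template $T$ with an unstable label, the following do not all hold: $\mathrm{Block}_T(\theta)$; $x\in B$; $u(x)\preceq1$, with residue in $U$; and $y(x)^\alpha\prec1$ for $\alpha\in\cA$.
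\item For each template $T$ with only stable labels, $\mathrm{Trap}_T(\theta)$ is false.
\end{enumerate}
When $Z_\theta$ and $U$ are applied to residues, they are interpreted in the residue field, with the residue of $\theta$ as parameter.

These axioms have no model. In a model, the real closure $k$ of $\Q(\theta)$ would lie in $\OO$, and the real closure of $k(x)$ would be a formal trajectory of $f_\theta$. Proposition~\ref{prop:block} would give a block containing $x$. This block is described by a template, because every element of $k$ is definable from $\theta$. The residue map embeds the real closed field $k\gen{u(x)}$ elementarily in the residue field, and $\pi(u(x))$ has the same residue as $x$ by (B1). Hence the residue of $u(x)$ lies in $U$, and $\pi(u(x))\in Z_\theta$. Since $u(x)$ is independent, we may shrink $U$ around it so that $\pi(U)\subset Z_\theta$. The block now violates axiom 4 if it is unstable, and axiom 5 if it is stable.

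By G\"odel's completeness theorem, a search through all formal proofs finds a contradiction. It uses finitely many instances of axiom 5, say for the templates $T_1,\dots,T_l$. We claim that
\[
\theta\in\mathcal P\quad\Longleftrightarrow\quad \mathrm{Trap}_{T_1}(\theta)\vee\dots\vee\mathrm{Trap}_{T_l}(\theta).
\]
We have seen that the right side implies the left. Conversely, let $\theta\in\mathcal P$, and let $k\subset\R$ be the real closure of $\Q(\theta)$. Choose $x_0\in W^s(Z_\theta)$ outside the null set discarded in the proof of Theorem~\ref{thm:main}. The field of germs along its trajectory satisfies axioms 1--3. It satisfies axiom 4 because no unstable block captures the trajectory. So it violates axiom 5 for one of the $T_i$.
\end{proof}

\begin{corollary}
There is an algorithm that, given a polynomial with rational coefficients, decides whether almost every initial point with a bounded gradient trajectory converges to a local minimizer. There is also an algorithm that decides whether a given critical point with algebraic coordinates attracts a set of positive measure.
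\end{corollary}

\begin{proof}
Take for $Z_\theta$ the set of saddle points of $f_\theta$, or the given point. Evaluate the formula from Theorem~\ref{thm:decide} by Tarski's decision procedure.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For analytic gradient flows, saddle points matter to a randomly initialized trajectory only when they have an open trapping region, and for polynomials it is decidable whether they do. The alternative between strict saddles and minimizers, which is a hypothesis in \cite{LSJR}, turns out to hold automatically after a change of coordinates, time and norm. The difference is that a stable block may end at a point that is not a minimizer.

The first open problem is to prove the same results for gradient descent with step size less than $1/L$. Our approach would need a discrete form of Theorem~\ref{thm:nonosc}, and a normal form with a difference operator in place of the derivation. We expect that the same saddles attract sets of positive measure for the flow and for the discrete method.

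The algorithm of Theorem~\ref{thm:decide} is a proof search, and it comes with no useful bound on its running time. Bounds on the exponents in Section~\ref{sec:nf}, in terms of the dimension and the degree, would be a first step toward locating saddle avoidance in a complexity class.

Finally, we have said nothing about the exceptional null set, or about the probability of entering a trap from a prescribed initial distribution. Both depend on how trajectories pass from one critical point to another. It would be interesting to know how complicated these global features can be.

\begin{small}
\begin{thebibliography}{99}

\bibitem{AK} P.-A. Absil and K. Kurdyka. On the stable equilibrium points of gradient systems. \emph{Systems \& Control Letters}, 55, 2006.

\bibitem{AHW} E. M. Achour, U. L. Hryniewicz, and M. Westdickenberg. Avoidance of non-strict saddle points by blow-up. arXiv:2511.23268, 2025.

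\bibitem{AYYK} J. C. Alexander, J. A. Yorke, Z. You, and I. Kan. Riddled basins. \emph{International Journal of Bifurcation and Chaos}, 2, 1992.

\bibitem{Arnold} V. I. Arnold. Algebraic unsolvability of the problem of Lyapunov stability and the problem of topological classification of singular points of an analytic system of differential equations. \emph{Functional Analysis and Its Applications}, 4, 1970.

\bibitem{ADH} M. Aschenbrenner, L. van den Dries, and J. van der Hoeven. \emph{Asymptotic Differential Algebra and Model Theory of Transseries}. Princeton University Press, 2017.

\bibitem{CMR} F. Cano, R. Moussu, and J.-P. Rolin. Non-oscillating integral curves and valuations. \emph{Journal f\"ur die reine und angewandte Mathematik}, 582, 2005.

\bibitem{Conley} C. Conley. \emph{Isolated Invariant Sets and the Morse Index}. American Mathematical Society, 1978.

\bibitem{Ding} Y. Ding. Non-oscillation of real analytic gradient trajectories. arXiv:2612.21513, 2026.

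\bibitem{DJK} T. Do, A. Jentzen, and B. Kuckuck. Non-oscillation of gradient trajectories for definable potentials. arXiv:2612.33902, 2026.

\bibitem{vdD2} L. van den Dries. $T$-convexity and tame extensions II. \emph{Journal of Symbolic Logic}, 62, 1997.

\bibitem{vdD} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{DL} L. van den Dries and A. H. Lewenberg. $T$-convexity and tame extensions. \emph{Journal of Symbolic Logic}, 60, 1995.

\bibitem{DMM} L. van den Dries, A. Macintyre, and D. Marker. The elementary theory of restricted analytic fields with exponentiation. \emph{Annals of Mathematics}, 140, 1994.

\bibitem{Du} S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. P\'oczos, and A. Singh. Gradient descent can take exponential time to escape saddle points. arXiv:1705.10412, 2017.

\bibitem{GS} D. Yu. Grigoriev and M. F. Singer. Solving ordinary differential equations in terms of series with real exponents. \emph{Transactions of the American Mathematical Society}, 327, 1991.

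\bibitem{Korda} M. Korda. Lyapunov stability of polynomial vector fields is undecidable. arXiv:2609.22058, 2026.

\bibitem{KMP} K. Kurdyka, T. Mostowski, and A. Parusi\'nski. Proof of the gradient conjecture of R. Thom. \emph{Annals of Mathematics}, 152, 2000.

\bibitem{LS} O. Le Gal and F. Sanz S\'anchez. Trajectories of vector fields asymptotic to formal invariant curves. Preprint, 2023.

\bibitem{LSJR} J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht. Gradient descent converges to minimizers. arXiv:1602.04915, 2016.

\bibitem{Loj} S. {\L}ojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. In \emph{Seminari di Geometria 1982--1983}, Universit\`a di Bologna, 1984.

\bibitem{Mat} M. Matusinski. Differential Puiseux theorem in generalized series fields of finite rank. arXiv:0902.1758, 2009.

\bibitem{MB} A.-A. Mu\c{s}at and N. Boumal. Gradient descent avoids strict saddles with a simple line-search method too. arXiv:2507.13804, 2025.

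\bibitem{NS} A. Nowel and Z. Szafraniec. On trajectories of analytic gradient vector fields. \emph{Journal of Differential Equations}, 184, 2002.

\bibitem{PP} I. Panageas and G. Piliouras. Gradient descent only converges to minimizers: non-isolated critical points and invariant regions. arXiv:1605.00405, 2016.

\bibitem{SLL} I. O. Shevchenko, J. Liu, and X. Liu. Global asymptotic stability of homogeneous polynomial vector fields is undecidable. arXiv:2610.12434, 2026.

\end{thebibliography}
\end{small}

\end{document}
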